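# A SHORT PROOF OF THE SUPERLINEAR CONVERGENCE CRITERION FOR AN SQP-TYPE METHOD IN NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Chen characterized superlinear convergence of the primal iterates of the sequential semidefinite programming (SSDP) method by a condition on the projected error of the Hessian approximation. We give a short proof of this criterion, consisting of one block matrix computation and one Taylor expansion. We assume twice continuously differentiable data, nondegeneracy, strict complementarity, the second-order sufficient condition with $\sigma$-term, and convergence of the iterates and multipliers. Convergence of the multipliers is automatic when the iterates converge and the Hessian approximations are bounded. It is used in the original proof but omitted from the original statement, and we show that both implications can fail without it. Lipschitz continuity of the second derivatives is not needed.

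**Key words.** Nonlinear semidefinite programming, SQP-type method, Dennis–Moré condition, strict complementarity, superlinear convergence.

## 1. Introduction

This paper concerns the nonlinear semidefinite program

$$
\min_{x\in\mathcal R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0, \tag{1}
$$

with $f:\mathcal R^n\to\mathcal R$, $h:\mathcal R^n\to\mathcal R^l$ and $G:\mathcal R^n\to\mathcal S^m$. Here $\mathcal S^m$ is the space of real symmetric $m\times m$ matrices with $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\mathcal S^m_+$ is its positive semidefinite cone. The SSDP method moves from $x_k$ to $x_k+d_k$, where $d_k$ solves

$$
\begin{aligned}
\min_{d\in\mathcal R^n}\quad&\nabla f(x_k)^Td+\tfrac12d^TW_kd\\
\text{s.t.}\quad&h(x_k)+Dh(x_k)d=0,\quad G(x_k)+DG(x_k)d\succeq0,
\end{aligned}\tag{2}
$$

and $W_k$ is a symmetric matrix standing in for the Hessian of the Lagrangian.

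Local rates for the primal-dual sequence were obtained by Fares et al. ([8]), Correa and Ramírez ([4]), Wang et al. ([15]) and Zhao and Chen ([18]). Diehl et al. ([6]) showed that bounded positive definite matrices $W_k$ may give only a linear rate. It is therefore natural to ask which matrices make $\{x_k\}$ itself converge superlinearly.

Dennis and Moré ([5]) answered this question for systems of equations, and Boggs et al. ([2]) for equality constrained programs. Stoer and Tapia ([14]) gave a short derivation of the latter result. Further criteria are due to Fernández et al. ([9]), Sarabi ([13]) and Wu et al. ([16]). They concern nonlinear programs and piecewise linear-quadratic composite problems, and do not cover the semidefinite cone.

For problem (1) the criterion is Theorem 4.3 of Fu and Chen ([11]), and we know of no other proof of it. Their argument imports convergence of the multipliers from [18], transports the multipliers along a moving eigenbasis, and compares the Lagrangian with that of a reduced problem. It then uses the strong semismoothness and the generalized Jacobian of the projection onto $\mathcal S^m_+$.

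Our proof needs none of these steps. We write complementarity as a matrix product and linearize it. One block computation then shows that, on the linearized feasibility and complementarity equations, the primal component vanishes exactly when the projected stationarity residual does. Both implications follow, because linear maps with the same kernel bound each other. The same computation gives the convergence of the multipliers.

Two ingredients are borrowed. Linearized product complementarity and the nonsingularity of the resulting system appear in Alizadeh et al. ([1]) for linear problems, and in [10, 12, 17] for nonlinear ones. Comparing the primal error with a projected residual is the approach of [2, 9, 16]. Every estimate that we need is proved below.

One point in the statement requires care. Theorem 4.3 of [11] is printed with no restriction on $W_k$, but its proof begins with the assertion that the multipliers converge. We state this hypothesis explicitly. Under the other assumptions it is equivalent to $W_kd_k\to0$, so it holds for every bounded sequence $\{W_k\}$. Without it, both implications of the printed statement are false (Example 4.2).

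Section 2 fixes the algorithm, the assumptions and the projection matrix. Section 3 contains the block computation. Section 4 proves the criterion and then treats the counterexample and the reduced method of [11]. Section 5 closes the paper.

## 2. The SSDP algorithm and the projection matrix

Let $L(x,\mu,Y)=f(x)-\mu^Th(x)-\langle Y,G(x)\rangle$.

**Algorithm 2.1.** Choose $(x_0,\mu_0,Y_0)\in\mathcal R^n\times\mathcal R^l\times\mathcal S^m_+$. For $k=0,1,\dots$:

*Step 1.* Compute a solution $d_k$ of (2) together with a multiplier $(\mu_{k+1},Y_{k+1})$.

*Step 2.* Stop if $d_k=0$. Otherwise put $x_{k+1}=x_k+d_k$.

Two positive semidefinite matrices with zero inner product have zero product. Hence the KKT conditions of (2) give

$$
\begin{aligned}
\nabla_xL(x_k,\mu_{k+1},Y_{k+1})+W_kd_k&=0,\\
h(x_k)+Dh(x_k)d_k&=0,\\
\big(G(x_k)+DG(x_k)d_k\big)Y_{k+1}&=0.
\end{aligned}\tag{3}
$$

We use nothing else about the algorithm.

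Fix a KKT triple $(x^*,\mu^*,Y^*)$ of (1), that is,

$$
\nabla_xL(x^*,\mu^*,Y^*)=0,\quad h(x^*)=0,\quad G(x^*)\succeq0,\quad Y^*\succeq0,\quad G(x^*)Y^*=0. \tag{4}
$$

Write

$$
G_*=G(x^*),\quad r=\operatorname{rank}G_*,\quad J=Dh(x^*),\quad \mathcal G=DG(x^*),\quad W_*=\nabla^2_{xx}L(x^*,\mu^*,Y^*).
$$

The adjoint of $\mathcal G$ is $\mathcal G^*$, and the Moore–Penrose inverse of $G_*$ is $G_*^\dagger$.

**Assumption A**

**A1** The functions $f,h,G$ are twice continuously differentiable near $x^*$.

**A2** (Nondegeneracy) $(J,\mathcal G)\mathcal R^n+\{0\}\times\operatorname{lin}T_{\mathcal S^m_+}(G_*)=\mathcal R^l\times\mathcal S^m$.

**A3** (Second-order sufficient condition with $\sigma$-term) The inequality

$$
u^TW_*u+2\langle Y^*,(\mathcal Gu)G_*^\dagger(\mathcal Gu)\rangle>0
$$

holds for every nonzero $u$ in the critical cone

$$
\mathcal C(x^*)=\{u\mid Ju=0,\ \mathcal Gu\in T_{\mathcal S^m_+}(G_*),\ \nabla f(x^*)^Tu=0\}.
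$$

**A4** (Strict complementarity) $\operatorname{rank}G_*+\operatorname{rank}Y^*=m$.

Take an orthogonal matrix $Q=(Q_1,Q_2)$ such that the columns of $Q_2$ span $\operatorname{Ker}G_*$. For $H\in\mathcal S^m$ put $H_{ij}=Q_i^THQ_j$. Empty blocks are ignored. By (4) and A4,

$$
Q^TG_*Q=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad
Q^TY^*Q=\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix},\qquad \Lambda\succ0,\ \Gamma\succ0. \tag{5}
$$

The tangent cone is $T_{\mathcal S^m_+}(G_*)=\{H\mid H_{22}\succeq0\}$ (see [3]), and its lineality space is $\{H\mid H_{22}=0\}$. Thus A2 says that

$$
v\mapsto\big(Jv,(\mathcal Gv)_{22}\big)\quad\text{maps }\mathcal R^n\text{ onto }\mathcal R^l\times\mathcal S^{m-r}. \tag{6}
$$

Let $\mathcal T$ be the kernel of this map and $P_*$ the orthogonal projection onto $\mathcal T$. For $v\in\mathcal T$, (4) and (5) give $\nabla f(x^*)^Tv=(\mu^*)^TJv+\langle\Gamma,(\mathcal Gv)_{22}\rangle=0$. So $\mathcal T\subset\mathcal C(x^*)$.

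The criterion is stated with the following projection, taken from [11]. For $X$ near $G_*$, let $\Pi(X)$ be the spectral projection belonging to the $m-r$ smallest eigenvalues of $X$. Let $U(X)$ be the Gram–Schmidt orthonormalization of $\Pi(X)Q_2$, and put

$$
\hat S(x)=U(G(x))^TG(x)\,U(G(x)).
$$

Then $P(x)$ is the orthogonal projection onto $\{v\mid Dh(x)v=0,\ D\hat S(x)v=0\}$, and $P_k=P(x_k)$.

**Lemma 2.1.** *Suppose that A1 and A2 hold. Then $P(x)=P_*+O(\|x-x^*\|)$.*

*Proof.* We have $\Pi(X)=\frac1{2\pi i}\oint(zI-X)^{-1}dz$ over a fixed small circle around $0$. So $\Pi$ and $U$ are analytic near $G_*$, and $\hat S$ is $C^2$ near $x^*$. Since $U(G_*)=Q_2$ and $G_*Q_2=0$, the product rule gives $D\hat S(x^*)v=(\mathcal Gv)_{22}$. Hence $P(x^*)=P_*$. The matrix $R(x)$ of the map $v\mapsto(Dh(x)v,D\hat S(x)v)$ is $C^1$, and by (6) it has full row rank near $x^*$. Therefore $P=I-R^T(RR^T)^{-1}R$ is $C^1$ near $x^*$. $\square$

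## 3. Estimates for the linearized KKT system

For $w=(u,\nu,N)\in\mathcal R^n\times\mathcal R^l\times\mathcal S^m$ define

$$
\Phi w=W_*u-J^T\nu-\mathcal G^*N,\qquad
\Psi w=\big(Ju,\ (\mathcal Gu)Y^*+G_*N\big)\in\mathcal R^l\times\mathcal R^{m\times m}.
$$

These are the derivatives of $\nabla_xL$ and of $(h(x),G(x)Y)$ at the KKT triple.

**Lemma 3.1.** *Suppose that A1–A4 hold. There is $c>0$ such that, for all $w=(u,\nu,N)$,*

$$
\|u\|\le c\,(\|P_*\Phi w\|+\|\Psi w\|), \tag{7}
$$

$$
\|P_*\Phi w\|\le c\,(\|u\|+\|\Psi w\|), \tag{8}
$$

$$
\|w\|\le c\,(\|\Phi w\|+\|\Psi w\|). \tag{9}
$$

*Proof.* If linear maps $F_1,F_2$ on a finite-dimensional space satisfy $\operatorname{Ker}F_2\subset\operatorname{Ker}F_1$, then $F_1$ factors through $F_2$, and so $\|F_1w\|\le c\|F_2w\|$ for some $c$. It therefore suffices to show that each left side vanishes whenever the corresponding right side does.

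Let $\Psi w=0$ and put $H=\mathcal Gu$. Then $Ju=0$ and, by (5),

$$
0=Q^T(HY^*+G_*N)Q=\begin{pmatrix}\Lambda N_{11}&H_{12}\Gamma+\Lambda N_{12}\\0&H_{22}\Gamma\end{pmatrix}.
$$

Hence

$$
N_{11}=0,\qquad H_{22}=0,\qquad N_{12}=-\Lambda^{-1}H_{12}\Gamma. \tag{10}
$$

In particular $u\in\mathcal T\subset\mathcal C(x^*)$, and

$$
\langle H,N\rangle=2\operatorname{tr}(H_{12}^TN_{12})=-2\operatorname{tr}(H_{12}^T\Lambda^{-1}H_{12}\Gamma)=-2\langle Y^*,HG_*^\dagger H\rangle .
$$

Consequently

$$
u^TP_*\Phi w=u^T\Phi w=u^TW_*u+2\langle Y^*,HG_*^\dagger H\rangle .
$$

By A3, $P_*\Phi w=0$ forces $u=0$. This proves (7).

If $u=0$, then (10) gives $N_{11}=0$ and $N_{12}=0$. So for every $v\in\mathcal R^n$,

$$
v^T\Phi w=-\nu^TJv-\langle N_{22},(\mathcal Gv)_{22}\rangle. \tag{11}
$$

This vanishes for $v\in\mathcal T$, that is, $P_*\Phi w=0$. This proves (8).

Finally, if $\Phi w=0$, then $u=0$ by (7), and (11) vanishes for all $v$. By (6), $\nu=0$ and $N_{22}=0$. Thus $w=0$, which proves (9). $\square$

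## 4. Superlinear convergence of the primal sequence

**Theorem 4.1.** *Suppose that A1–A4 hold and that Algorithm 2.1 generates an infinite sequence with $x_k\to x^*$. Then $(\mu_k,Y_k)\to(\mu^*,Y^*)$ if and only if $W_kd_k\to0$. When these equivalent conditions hold, in particular when $\{W_k\}$ is bounded,*

$$
\lim_{k\to\infty}\frac{\|x_k+d_k-x^*\|}{\|x_k-x^*\|}=0 \tag{12}
$$

*if and only if*

$$
P_k\big(W_k-\nabla^2_{xx}L(x^*,\mu^*,Y^*)\big)d_k=o(\|d_k\|). \tag{13}
$$

*Proof.* Put

$$
e_k=x_k-x^*,\qquad s_k=\|e_k\|+\|d_k\|,\qquad \rho_k=(W_k-W_*)d_k,
$$

$$
w_k=(e_{k+1},\nu_k,N_k)=(e_{k+1},\ \mu_{k+1}-\mu^*,\ Y_{k+1}-Y^*).
$$

Then $s_k>0$, $s_k\to0$ and $\|e_{k+1}\|\le s_k$. Since $L$ is affine in the multipliers, Taylor's formula and (4) give

$$
\begin{aligned}
\nabla_xL(x_k,\mu_{k+1},Y_{k+1})&=W_*e_k-J^T\nu_k-\mathcal G^*N_k+o(s_k)+O(s_k\|w_k\|),\\
h(x_k)+Dh(x_k)d_k&=Je_{k+1}+O(s_k^2),\\
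G(x_k)+DG(x_k)d_k&=G_*+\mathcal Ge_{k+1}+O(s_k^2).
\end{aligned}
$$

Insert these into (3), using $W_kd_k=W_*d_k+\rho_k$, $Y_{k+1}=Y^*+N_k$ and $G_*Y^*=0$. We obtain

$$
\|\Phi w_k+\rho_k\|+\|\Psi w_k\|=o(s_k)+O(s_k\|w_k\|). \tag{14}
$$

If $w_k\to0$, then (14) gives $\rho_k\to0$. Conversely, (9) and (14) give

$$
(1-O(s_k))\|w_k\|\le c\|\rho_k\|+o(s_k),
$$

so $\rho_k\to0$ implies $w_k\to0$. As $e_{k+1}\to0$ and $d_k\to0$, this is the first assertion.

Now let $w_k\to0$ and $\rho_k\to0$. The right side of (14) is then $o(s_k)$, and $(P_k-P_*)\rho_k=o(s_k)$ by Lemma 2.1. Hence $P_*\Phi w_k=-P_k\rho_k+o(s_k)$ and $\Psi w_k=o(s_k)$. Inequalities (7) and (8) become

$$
\|e_{k+1}\|\le c\|P_k\rho_k\|+o(s_k),\qquad \|P_k\rho_k\|\le c\|e_{k+1}\|+o(s_k). \tag{15}
$$

By (15), either of (12) and (13) implies both $e_{k+1}=o(s_k)$ and $P_k\rho_k=o(s_k)$. Since $\big|\|e_k\|-\|d_k\|\big|\le\|e_{k+1}\|$, it follows that $\|e_k\|/s_k\to\frac12$ and $\|d_k\|/s_k\to\frac12$. Thus $e_{k+1}=o(\|e_k\|)$ and $P_k\rho_k=o(\|d_k\|)$, which are (12) and (13). $\square$

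The proof of the criterion is now complete. The next example shows that the hypothesis $W_kd_k\to0$ cannot be deleted from either implication, even for affine data and positive definite $W_k$.

**Example 4.2.** For $x=(a,b)\in\mathcal R^2$ take

$$
f(x)=b,\qquad G(x)=\begin{pmatrix}1&a\\a&b\end{pmatrix},
$$

with no equality constraint. At $x^*=0$ the unique multiplier is $Y^*=\operatorname{Diag}(0,1)$. We have $W_*=0$ and $(\mathcal Gv)_{22}=v_2$. The critical cone is $\{u\mid u_2=0\}$, and the $\sigma$-term is $2u_1^2$. So A1–A4 hold. Moreover,

$$
\hat S(x)=\lambda_{\min}(G(x))=\tfrac12\Big(1+b-\sqrt{(1-b)^2+4a^2}\Big).
$$

Let $g=\nabla f=(0,1)^T$. Take any sequence $x_k=(a_k,b_k)$ with $G(x_k)\succ0$ and $b_k$ strictly decreasing, and put

$$
d_k=x_{k+1}-x_k,\qquad W_k=I-\frac{d_kd_k^T}{\|d_k\|^2}-\frac{gg^T}{g^Td_k}.
$$

Since $g^Td_k<0$, we have $W_k\succ0$ and $W_kd_k=-g$. Thus $d_k$ is the unconstrained minimizer in (2), and it is strictly feasible. So Algorithm 2.1 generates this sequence, with $Y_{k+1}=0$, and the left side of (13) is $-P_kg$.

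(a) Let $x_k=(0,2^{-k})$. For $k\ge1$ we have $\nabla\hat S(x_k)=g$, so $P_kg=0$. Then (13) holds, but the ratio in (12) equals $\frac12$.

(b) Let $x_k=(t_k,2t_k^2)$ with $t_0=\frac12$ and $t_{k+1}=t_k^2$. Then (12) holds. However, $\nabla\hat S(x_k)=(-2t_k,1)^T+O(t_k^2)$, so $\|P_kg\|/t_k\to2$, while $\|d_k\|/t_k\to1$. Hence (13) fails.

The criterion for the reduced method ([11], Theorem 3.4) is a special case of Theorem 4.1. Following Dorsch et al. ([7]), permute the rows and columns of $G$ so that

$$
G(x)=\begin{pmatrix}A(x)&B(x)\\B(x)^T&C(x)\end{pmatrix}
$$

with $A(x^*)$ nonsingular of order $r$. The reduced problem is (1) with $G$ replaced by $S=C-B^TA^{-1}B$. Let $\tilde L$ be its Lagrangian, and let $\tilde P_k$ be the orthogonal projection onto $\{v\mid Dh(x_k)v=0,\ DS(x_k)v=0\}$.

**Corollary 4.3.** *Suppose that A1–A4 hold for (1). Then the reduced problem has a unique multiplier $(\mu^*,\tilde Y^*)$ at $x^*$. Suppose further that Algorithm 2.1, applied to the reduced problem, generates an infinite sequence with $x_k\to x^*$ and $W_kd_k\to0$. Then (12) holds if and only if*

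$$
\tilde P_k\big(W_k-\nabla^2_{xx}\tilde L(x^*,\mu^*,\tilde Y^*)\big)d_k=o(\|d_k\|).
$$

*Proof.* Since $\operatorname{rank}G_*=r$, we have $S(x^*)=0$, and the columns of

$$
K=\begin{pmatrix}-A(x^*)^{-1}B(x^*)\\ I\end{pmatrix}
$$

form a basis of $\operatorname{Ker}G_*$. By (5), $Y^*=K\tilde Y^*K^T$ for some $\tilde Y^*\succ0$. Put $M(x)=\operatorname{Diag}(A(x)^{-1},0)$. Then $G-GMG=\operatorname{Diag}(0,S)$, so $S=K^T(G-GMG)K$. As $G_*K=0$, differentiation gives, with $H=\mathcal Gu$,

$$
DS(x^*)u=K^THK,\qquad D^2S(x^*)[u,u]=K^T\big(D^2G(x^*)[u,u]-2HM(x^*)H\big)K .
$$

By the first formula, $(x^*,\mu^*,\tilde Y^*)$ is a KKT triple of the reduced problem satisfying A2 and A4. Its multiplier is unique by A2, and its critical cone is $\mathcal C(x^*)$.

For $u\in\mathcal C(x^*)$ we have $K^THK\succeq0$ and $\langle\tilde Y^*,K^THK\rangle=0$, so $K^THK=0$. Thus $HK=G_*X$ for some matrix $X$. Since $G_*M(x^*)G_*=G_*=G_*G_*^\dagger G_*$, the second formula gives

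$$
u^T\nabla^2_{xx}\tilde L(x^*,\mu^*,\tilde Y^*)u=u^TW_*u+2\langle Y^*,HG_*^\dagger H\rangle .
$$

So A3 also holds for the reduced problem. Because $S(x^*)=0$, the construction of Section 2 applied to this problem, with $Q_2=I$, gives $\hat S=S$ and $P_k=\tilde P_k$. Theorem 4.1 now applies. $\square$

## 5. Conclusions

We have derived the Fu–Chen criterion from the three equations (3), assuming $C^2$ data, nondegeneracy, strict complementarity, the second-order sufficient condition with $\sigma$-term, $x_k\to x^*$ and $W_kd_k\to0$. The curvature of the semidefinite cone enters only through the off-diagonal block in (10), which produces the $\sigma$-term. Given the other assumptions, the condition $W_kd_k\to0$ is equivalent to the convergence of the multipliers used in the original proof, and it cannot be omitted.
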